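# Exactness of Gaussian Belief Propagation on Graphs with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian belief propagation gives the true marginal densities on a tree and never gives them on a single loop. We ask whether the errors of several loops can cancel at every node and every edge. They can. Four independent loops are necessary, and we find all such models with four loops. Cancellation also occurs at arbitrarily weak coupling. Finally, every nondegenerate centred Gaussian distribution is a marginal of a model on which belief propagation converges and gives all node marginals, all edge marginals and the normalization constant exactly.

## 1 Introduction

Belief propagation (BP) computes marginal densities by passing messages along the edges of a graph. It is exact on trees. On other graphs it is called loopy belief propagation (LBP) and is used as an approximation.

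For Gaussian distributions, the means given by LBP are correct at convergence, while the variances are in general wrong [2]. Nishiyama and Watanabe [1] computed the Kullback-Leibler (KL) distances between the true and approximate node and edge marginals on a single loop. There LBP multiplies every inverse variance by $\sqrt{1+\epsilon}$, where $\epsilon$ is proportional to the product of the couplings and so cannot vanish. On general graphs the error has been expressed through missing walks [3] and through a determinant over nonbacktracking walks [4], and the fixed points have recently been counted [5]. For discrete variables, exactness on loopy graphs has been studied at zero temperature [6] and for binary models [7], and some marginals are known to be out of reach of any stable fixed point [8].

In this paper we ask whether the KL distances of [1] can all be zero when the graph has loops. We know of no earlier example, and of no earlier result saying which Gaussian models allow it. We determine the least number of loops and the least number of nodes for which it happens. We then show that weak coupling does not prevent it. Our main theorem shows that, once auxiliary variables are allowed, exactness of LBP puts no restriction on the distribution.

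Section **2** reviews Gaussian BP, section **3** states the results, and section **4** concludes. All proofs are in the Appendix.

## 2 Gaussian Belief Propagation

### 2.1 Messages and Approximate Marginal Densities

Let $p(\mathbf x)\propto\exp(-\frac12\mathbf x^TS\mathbf x)$, where $S=(s_{i,j})$ is positive definite. The graph $G$ has an edge $\{ij\}$ whenever $i\ne j$ and $s_{i,j}\neq0$, and $\mathcal N_i$ is the set of neighbors of $i$. If $G$ is connected, its number of independent loops is $\beta=\#\text{edges}-\#\text{nodes}+1$.

In the notation of [1], LBP is the parallel iteration

$$\tilde\lambda_{i\to j}\leftarrow-\frac{s_{i,j}^2}{s_{i,i}+\sum_{k\in\mathcal N_i\setminus\{j\}}\tilde\lambda_{k\to i}},\tag{1}$$

which we start at $\tilde\lambda=0$. At a fixed point, the approximate marginal densities $\tilde p_i$ and $\tilde p_{ij}$ are centred Gaussians with inverse covariances

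$$\Lambda_i=s_{i,i}+\sum_{k\in\mathcal N_i}\tilde\lambda_{k\to i},\qquad \tilde S_{i,j}=\begin{pmatrix}\Lambda_i-\tilde\lambda_{j\to i}&s_{i,j}\\ s_{i,j}&\Lambda_j-\tilde\lambda_{i\to j}\end{pmatrix}.$$

We consider only fixed points at which every $\tilde S_{i,j}$ is positive definite. By (1), $\tilde p_i$ is then a marginal of $\tilde p_{ij}$.

A fixed point is *node-exact* if $\tilde p_i=p_i$ at every node. It is *exact* if also $\tilde p_{ij}=p_{ij}$ on every edge. The ratio of $\det S$ to its BP (Bethe) estimate [4] is

$$Q=\det S\Big/\Big(\prod_{\{ij\}}\det\tilde S_{i,j}\prod_i\Lambda_i^{1-|\mathcal N_i|}\Big).$$

Thus $Q=1$ means that LBP gives the true normalization constant.

### 2.2 Fixed Points as Weighted Graphs

Rescaling the variables affects none of these notions, so we may assume that $\Lambda_i=1$ for all $i$. Let $r_e$ be the correlation coefficient of $\tilde p_{ij}$ on the edge $e=\{ij\}$. Then $\tilde\lambda_{i\to j}=-r_e^2/(1-r_e^2)$ and $S=H$, where

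$$H_{ii}=1+\sum_{e\ni i}\frac{r_e^2}{1-r_e^2},\qquad H_{ij}=-\sum_{e=\{ij\}}\frac{r_e}{1-r_e^2},\qquad Q=\det H\prod_e(1-r_e^2).\tag{2}$$

Conversely, these messages form a fixed point for any matrix of the form (2). This is the Gaussian case of reparameterization [9], and $H$ is the matrix of the weighted Ihara formula [10].

It is convenient to allow parallel edges. A *network* is a finite multigraph without self-loops, with weights $0<|r_e|<1$. We define its $H$ and $Q$ by (2). It is *exact* if $H$ is positive definite and $\Sigma=H^{-1}$ satisfies $\Sigma_{ii}=1$ at every node and $\Sigma_{ij}=r_e$ on every edge $e=\{ij\}$. On simple graphs this agrees with section **2.1**. To *subdivide* an edge $e$ is to replace it by a path whose weights have product $r_e$.

## 3 Main Results

We treat graphs with few loops in section **3.1**, weak couplings in section **3.2**, and arbitrary distributions in section **3.3**. The models in all four theorems are ordinary ones, on simple graphs.

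### 3.1 On the Graphs with Few Loops

The *doubled triangle* is the network with three nodes in which each pair is joined by two edges of weight $-1/3$.

**Theorem 1.** *Let $G$ be connected.*

1. *If $\beta=1$ or $2$, no fixed point is node-exact. On the complete graph $K_4$, which has $\beta=3$, there is a model for which LBP converges to a node-exact fixed point.*
2. *If $\beta=3$, no fixed point is exact.*
3. *If $\beta=4$, a fixed point is exact if and only if its network arises from the doubled triangle by repeatedly subdividing edges, attaching leaves and changing signs of variables. In that case LBP converges to it.*

Here is an example of the last case, with six variables:

$$\mathbf x^TS\mathbf x=\sum_{1\le i<j\le3}\Big\{2(x_i+x_j)^2+(y_{ij}-x_i+x_j)^2\Big\}.$$

The messages converge to $-1/3$ from $x$ to $x$, to $-1/4$ from $x$ to $y$, and to $-4/3$ from $y$ to $x$. They give the variances $3/8$ for $x_i$ and $2$ for $y_{ij}$, and the covariance $-1/8$ for $x_i,x_j$. These are the true values.

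With more loops, one node can be saved.

**Theorem 2.** *The least number of nodes of a model with loops and an exact fixed point is five. There is a strictly diagonally dominant model on $K_5$ for which LBP converges to an exact fixed point.*

### 3.2 Exactness at Small Covariances

If the off-diagonal part of $S$ is multiplied by $s$, then $\mathrm{KL}(p_i\|\tilde p_i)=c_is^6+O(s^7)$, where $c_i$ is proportional to the square of a weighted sum over the triangles through $i$ [1, Theorem 5]. One might therefore expect that exactness needs strong couplings, or triangles of both signs. It needs neither.

**Theorem 3.** *For every prime power $q$ there is a model with $(q+1)(q^3+1)$ nodes such that*

- *$s_{i,i}=1$ and $\sum_{j\ne i}|s_{i,j}|<2/q$ for every $i$;*
- *all nonzero off-diagonal entries are equal, and every edge lies in a triangle;*
- *LBP converges to an exact fixed point.*

In these models every $c_i$ is positive, yet all the KL distances return to zero at $s=1$. The models of Theorems 2 and 3 are diagonally dominant. Hence LBP also converges to the correct means when any linear term is added to the exponent [2][3].

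### 3.3 On the Marginals of Exact Models

Marginals of Gaussian trees are special. For example, any three variables of a tree satisfy $\Sigma_{12}\Sigma_{13}\Sigma_{23}\ge0$. No constraint of this kind follows from the exactness of BP.

**Theorem 4.** *Every nondegenerate centred Gaussian distribution is a marginal of a Gaussian model on a finite connected graph such that*

1. *LBP converges;*
2. *$\tilde p_i=p_i$ and $\tilde p_{ij}=p_{ij}$ at all nodes and edges, including the auxiliary ones;*
3. *$Q=1$.*

The proof has three steps. Rational orthogonal matrices give exact networks that form linear combinations of independent variables with little noise, and these produce any covariance. We then replace each edge by many weak paths, which keeps the distribution and makes LBP converge. Finally, we cancel the prime factors of the rational number $Q$.

## 4 Conclusion and Future Works

Exactness of Gaussian BP does not characterize trees. Three loops allow exact variances, four allow exact edge marginals as well, and exact models contain every nondegenerate centred Gaussian distribution as a marginal.

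Theorem 4 is an existence theorem. Its construction uses the covariance matrix, and we give no bound on its size. Its convergence statement concerns the iteration (1), which is the whole algorithm for centred densities. It remains open how many auxiliary variables are needed, and whether the iteration for nonzero means can always be made to converge as well.

## Appendix: Proofs

### A.1 Three Lemmas

Let $R$ be a symmetric matrix with unit diagonal and with $R_{ij}=r_e$ on every edge $e=\{ij\}$ of a network. Direct multiplication gives, for each node $k$ and each edge $e=\{ki\}$,

$$(HR)_{kk}=1,\qquad (HR)_{ki}=-\sum_{f=\{kj\},\,f\ne e}\frac{r_f(R_{ij}-r_er_f)}{1-r_f^2}.\tag{3}$$

The sum is over the other edges at $k$, including those parallel to $e$.

**Lemma 1.** *If such an $R$ is positive definite and $R^{-1}$ agrees with $H$ off the diagonal, then the network is exact and $\Sigma=R$.*

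*Proof.* The matrix $D=H-R^{-1}$ is diagonal, and $D_{kk}=(DR)_{kk}=0$ by (3). ∎

For $j\ge3$, let $C_j$ be the network on $j$ nodes in which each pair is joined by $j-1$ edges of weight $-1/j$. Thus $C_3$ is the doubled triangle. If $J$ is the all-ones matrix, then $R=((j+1)I-J)/j$ has the positive definite inverse $\frac j{j+1}(I+J)$. By Lemma 1, $C_j$ is exact. It has $m=j(j-1)^2/2$ edges, and its ratio $Q$ is

$$Q_j=(j-1)^{m}\,j^{\,j-2m}\,(j+1)^{m-j+1}.\tag{4}$$

The next lemma uses the usual junction-tree product of two densities.

**Lemma 2.** *Take two exact networks with ratios $Q'$ and $Q''$, and perform either of these operations.*

- *(Gluing) Identify them along a set $T$ of nodes, possibly empty, such that $\Sigma_{TT}=I$ in both.*
- *(Substitution) Delete an edge $e$ of the first, and identify its set $T$ of ends with two nodes of the second whose correlation is $r_e$.*

*The result is exact and has ratio $Q'Q''$. The two parts keep their distributions and are conditionally independent given $\mathbf x_T$.*

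*Proof.* In both cases (2) gives $H=H'+H''-\Sigma_{TT}^{-1}$, with matrices padded by zeros. This is the inverse covariance matrix of the density $p'p''/p_T$, whose marginals on the two parts are $p'$ and $p''$. Evaluating that density at $0$ gives $\det H=\det H'\det H''\det\Sigma_{TT}$. Since $\det\Sigma_{TT}$ is $1$ in the first case and $1-r_e^2$ in the second, $Q=Q'Q''$. ∎

In particular, forests are exact with $Q=1$. Subdividing an edge or attaching a leaf preserves exactness and $Q$.

A walk is *nonbacktracking* if it never returns at once along the edge it has just used. Its *mass* is the product of $r_e^2$ over its steps. We call a network *stable* if its nonbacktracking walks have finite total mass. Equivalently, its nonbacktracking matrix with weights $r_e^2$ has spectral radius less than one.

A sufficient condition is that $\sum_{e\ni k}r_e^2<1$ at every node, so every $C_j$ is stable. Subdividing edges and attaching leaves preserve stability. Indeed, each new nonbacktracking walk consists of an old one, possibly empty, and two end pieces taken from a finite set.

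The following is a form of the known monotonicity argument for Gaussian BP; see [11].

**Lemma 3.** *For a stable network on a simple graph, LBP with $S=H$ converges to the fixed point of section **2.2**.*

*Proof.* For $e=\{ij\}$, put $\varepsilon_{i\to j}=\tilde\lambda_{i\to j}+r_e^2/(1-r_e^2)$. These numbers start positive, and (1) becomes

$$\varepsilon_{i\to j}\leftarrow\frac{r_e^2\,\delta}{1+(1-r_e^2)\delta},\qquad\delta=\sum_{k\in\mathcal N_i\setminus\{j\}}\varepsilon_{k\to i}.$$

The new value lies in $[0,r_e^2\delta]$. After $\nu$ iterations, each $\varepsilon_{i\to j}$ is therefore at most a constant times the total mass of the nonbacktracking walks of length $\nu$. This tends to zero. ∎

### A.2 Proof of Theorem 1

**Exact networks with $1\le\beta\le4$.** Take a connected exact network in this range. For distinct edges $e=\{ki\}$ and $f=\{kj\}$ at a node $k$, put

$$y_{ef}=\frac{r_er_f(\Sigma_{ij}-r_er_f)}{(1-r_e^2)(1-r_f^2)}.$$

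Then $y_{ef}=y_{fe}$, and (3) gives $\sum_{f\ne e}y_{ef}=0$ for each $e$. If $k$ has degree two or three, these equations force all $y_{ef}$ to vanish, so

$$\Sigma_{ij}=r_er_f.\tag{5}$$

Such a node has no parallel edges, because $\Sigma_{ii}=1$.

Integrating out a leaf gives the matrix $H$ of the network without that leaf. Integrating out a node of degree two replaces its edges by one edge of weight $r_er_f$, as in a three-node Markov chain. Both steps preserve $\beta$ and, by (5), exactness. We may therefore assume that all degrees are at least three. Then

$$\sum_k(\deg k-2)=2\beta-2\le6.\tag{6}$$

Suppose that two nodes $k,i$ of degree three are adjacent. A common neighbor $j$ would give $r_{ij}=r_{ki}r_{kj}$ and $r_{kj}=r_{ki}r_{ij}$ by (5), hence $r_{ki}^2=1$. So they have no common neighbor, and there are at least six nodes. By (6) there are exactly six, all of degree three. The graph is then simple and has no triangle, so it is $K_{3,3}$.

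Take nodes $1,2$ on one side of this graph. By (5), $\Sigma_{12}=r_{1k}r_{2k}\ne0$ for each of the three nodes $k$ on the other side. Hence

$$0=(H\Sigma)_{12}=\Sigma_{12}+\sum_k\frac{r_{1k}^2\Sigma_{12}-r_{1k}r_{2k}}{1-r_{1k}^2}=-2\Sigma_{12},$$

a contradiction.

Thus a node of degree three would have three distinct neighbors of degree at least four, which violates (6). So all degrees are at least four, and there are at most three nodes.

Parallel edges of an exact network have equal weights. For two nodes joined by $c\ge4$ edges of weight $r$, (3) gives $(c-1)r=0$, which is impossible. Therefore there are three nodes of degree four, each pair is joined twice, and $\beta=4$.

At node $1$, the equations $\sum_{f\ne e}y_{ef}=0$ show that $r_{12}^2/(1-r_{12}^2)$ and $r_{13}^2/(1-r_{13}^2)$ both equal $-2y_{ef}$, where $e=\{12\}$ and $f=\{13\}$. The same holds at the other nodes, so all weights have the same absolute value. After sign changes they have a common value $r$. Now (3) reads $r+2r^2/(1+r)=0$, so $r=-1/3$.

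Conversely, $C_3$ is exact and stable, and the listed operations preserve both properties. With Lemma 3, this proves parts 2 and 3.

**Node-exactness with $\beta=1,2$.** Suppose that $G$ is simple and $\Sigma=H^{-1}$ has unit diagonal. After integrating out leaves, we may assume that all degrees are at least two.

Let $k$ have exactly two neighbors $i,j$. Given the other variables, $x_k=\gamma_ix_i+\gamma_jx_j+\text{noise}$, with $\gamma_i\gamma_j\ne0$. The coefficients and the noise variance are the same as in the three-node chain with weights $r_{ki},r_{kj}$. All three variances equal one in both models, so $\Sigma_{ij}$ has the same value in both. Hence $\Sigma_{ki}=r_{ki}$ and $\Sigma_{kj}=r_{kj}$.

Since $\sum_k(\deg k-2)\le2$, at most two nodes have larger degree, and at most one edge is not covered by this argument. At an end $k$ of that edge, $(H\Sigma)_{kk}=1$ reads

$$\sum_{j\in\mathcal N_k}\frac{r_{kj}(r_{kj}-\Sigma_{kj})}{1-r_{kj}^2}=0.$$

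So that edge is exact too. The whole network is then exact, which we have excluded.

**The model on $K_4$.** Put weight $1/4$ on a four-cycle and weight $c\in[-1/4,0]$ on both diagonals. The eigenvalues of $H$ are

$$\frac1{1+c}-\frac25,\qquad\frac1{1+c}+\frac23,\qquad\frac1{1-c}+\frac2{15}\ \ (\text{twice}),$$

all positive. The trace of $H^{-1}$ is $1028/255>4$ at $c=0$ and $26/7<4$ at $c=-1/4$. So it equals $4$ at some intermediate $c$, where by symmetry all variances are one. This network is stable, and Lemma 3 applies. ∎

### A.3 Proofs of Theorems 2 and 3

**Theorem 2.** A connected simple graph with at most four nodes has $\beta\le3$. So Theorem 1, applied to each component, gives the lower bound.

On $K_5$, put weight $a$ on a pentagon and weight $b$ on its five diagonals. By (3), $HR=I$ if and only if $F(a,b)=F(b,a)=0$, where

$$F(a,b)=a(b-a^2)(1-b^2)+b(1-a^2)(a+b-2ab).$$

Put $\sigma=a+b$, $\omega=ab$ and $E=3\omega^2+3\omega-\sigma^2-\sigma$. Expansion gives

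$$\begin{aligned}F(a,b)-F(b,a)&=(a-b)E,\\ F(a,b)+F(b,a)&=(\sigma+\tfrac23)E+\tfrac23\sigma\{4\sigma+1-3\omega(\sigma+1)\}.\end{aligned}$$

Choose $\omega=(4\sigma+1)/(3\sigma+3)$. Then

$$3(\sigma+1)^2E=(2-\sigma)(3\sigma^3+15\sigma^2+11\sigma+2).$$

The cubic changes sign on $(-0.29,-0.28)$, and we let $\sigma$ be a root there. Then $-0.076<\omega<0$. So $z^2-\sigma z+\omega$ is negative at $0$ and positive at $-1/2$ and $1/5$. Its roots satisfy $-1/2<b<0<a<1/5$; numerically, $a\approx0.163$ and $b\approx-0.453$. Consequently

$$H_{kk}-\sum_{j\ne k}|H_{kj}|=1-\sum_{e\ni k}\frac{|r_e|}{1+|r_e|}>0.$$

Thus $H$ is positive definite and the network is exact. It is stable because $2a^2+2b^2<1$. ∎

**Theorem 3.** Take a noncomplete strongly regular graph of degree $k$, in which adjacent nodes have $\lambda$ common neighbors and nonadjacent nodes have $\mu$. Let $A$ be its adjacency matrix, and give each edge the weight $r=u/(k-1)$. Then

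$$(1-r^2)H=(1+(k-1)r^2)I-rA.\tag{7}$$

Let $R=I+rA+\tau(J-I-A)$ with $\tau=r(u-\lambda)/(k-1-\lambda)$. By (3), $HR$ agrees with $I$ on the diagonal and on the edges. Its other entries vanish if

$$(1+(k-1)r^2)\tau=r\{\mu r+(k-\mu)\tau\}.$$

For $u\neq0$ this simplifies to $(u-k+1)\{(u-1)(u-\lambda)+\mu u\}=0$. So the network is exact whenever $H$ is positive definite and

$$u^2+(\mu-\lambda-1)u+\lambda=0.\tag{8}$$

For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph is strongly regular, with $(q+1)(q^3+1)$ nodes, $k=q(q^2+1)$, $\lambda=q-1$ and $\mu=q^2+1$ [12].

For these parameters, the left side of (8) is positive at $u=0$ and equals $q^{-2}-q^{-1}<0$ at $u=-1/q$. Take a root between them. By (7),

$$\sum_{j\ne i}|H_{ij}|/H_{ii}<k|r|<2/q\le1.$$

Hence $H$ is positive definite, and $kr^2<1$ gives stability. Dividing $H$ by its diagonal entry gives $S$. ∎

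We need one more solution of (8) below. The graph $K_{6,6,6}$ has $(k,\lambda,\mu)=(12,6,12)$, which allows $u=-2$ and $r=-2/11$. It has $18$ nodes and $108$ edges. Its adjacency eigenvalues are $12$, $0$ and $-6$, with multiplicities $1$, $15$ and $2$. By (7), $H$ is positive definite. So the network is exact, it is stable because $12r^2<1$, and its ratio is

$$Q_*=\Big(\frac{117}{121}\Big)^{90}\,\frac{39}{11}\,\Big(\frac{15}{11}\Big)^{15}\Big(\frac3{11}\Big)^2=1.34\ldots>1.\tag{9}$$

### A.4 Proof of Theorem 4

We prove one lemma for each of the three steps.

**Lemma 4.** *Every positive definite correlation matrix $\Gamma$ is a principal submatrix of $\Sigma$ for some exact network with rational $Q$.*

*Proof.* Let $\Gamma$ have size $n$, and let $O$ be a rational orthogonal matrix of size $n$. Take an integer $P>1$ such that every $(P-1)O_{ab}^2$ is an integer, and put $\alpha=\sqrt{1-1/P}$. The matrix

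$$R=\begin{pmatrix}I&\alpha O\\ \alpha O^T&I\end{pmatrix}\quad\text{is positive definite, with}\quad R^{-1}=P\begin{pmatrix}I&-\alpha O\\ -\alpha O^T&I\end{pmatrix}.$$

Call the first $n$ nodes outputs and the others inputs. When $O_{ab}\ne0$, join output $a$ to input $b$ by

$$P(1-\alpha^2O_{ab}^2)=P-(P-1)O_{ab}^2$$

edges of weight $\alpha O_{ab}$. This number is a positive integer. It plays the role of a counting number in fractional BP [13]. By Lemma 1 the network is exact, and its ratio is rational because $\det H=P^n$. Given the inputs $\mathbf z$, the outputs have mean $\alpha O\mathbf z$.

Write $\Gamma=WW^T+\delta I$ with $W=(w_{ia})$ of size $n$ and $\delta>0$ small. The rows of $W$ have norm less than one. Rational points are dense on the unit sphere, so for each $i$ there is a rational unit vector $u_i$ with $u_{ia}>|w_{ia}|$ for all $a$. Let $O_i$ be the reflection exchanging $u_i$ with the first basis vector, or $I$ if they coincide. It is rational and has first row $u_i$. Choose one $P$ that suits all $O_i$ and is so large that $\alpha u_{ia}>|w_{ia}|$ for all $i,a$.

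Start with $n$ disjoint stars. Star $a$ has leaves $z_{1a},\dots,z_{na}$, and the edge to $z_{ia}$ has weight $v_{ia}=w_{ia}/(\alpha u_{ia})$. Edges of weight zero are omitted. For each $i$, the variables $z_{i1},\dots,z_{in}$ are independent. By Lemma 2 we may glue the inputs of the network for $O_i$ to them. Let $x_i$ be its first output.

The resulting network is exact with rational $Q$. Each $x_i$ has variance one, and for $i\ne j$ conditional independence gives

$$\operatorname{Cov}(x_i,x_j)=\alpha^2\sum_au_{ia}u_{ja}v_{ia}v_{ja}=\sum_aw_{ia}w_{ja}=\Gamma_{ij}.\qquad∎$$

**Lemma 5.** *The distribution of any exact network with rational $Q$ is a marginal of that of a stable exact network with rational $Q$.*

*Proof.* For an integer $N\ge2$, put

$$M=2N^2-1,\qquad g=\frac1{\sqrt{2N^2+2N+1}},\qquad t=-\frac1{2N+1},\qquad\rho=Mg^2.$$

Note that $1-g^2=N(1-\rho)$, so $\rho<1$ and $\rho\to1$ as $N\to\infty$.

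Let $W_N$ be the network with two terminals $T=\{a,b\}$ and $M$ groups of $N$ inner nodes. Each inner node is joined to each terminal by one edge of weight $g$. It is joined to each other node of its group by two edges of weight $t$. We claim that $W_N$ is exact and that its terminals have correlation $\rho$.

Fix a group $U$. Let $R$ be the matrix on $T\cup U$ with unit diagonal, with $R_{ab}=\rho$, and with the edge weights as its other entries. The rows of $H$ indexed by $U$ are supported on $T\cup U$. At an inner node, the sums in (3) for the two kinds of edge are

$$g\Big\{\frac{\rho-g^2}{1-g^2}+\frac{2(N-1)t}{1+t}\Big\}=g\Big\{\frac{N-1}N-\frac{N-1}N\Big\}=0,$$

$$\frac{2g^2(1-t)}{1-g^2}+\Big\{t+\frac{2(N-2)t^2}{1+t}\Big\}=\frac2{N(2N+1)}-\frac2{N(2N+1)}=0.$$

Therefore

$$H_{UU}R_{UT}+H_{UT}R_{TT}=0,\qquad H_{UU}R_{UU}+H_{UT}R_{TU}=I.\tag{10}$$

The matrix $H_{UU}$ is positive definite, since its diagonal entries exceed $1$ and its other entries lie in $(0,1/N)$.

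Draw $\mathbf x_T$ from the centred Gaussian with covariance $R_{TT}$. Given $\mathbf x_T$, draw the groups independently from the Gaussian with mean $-H_{UU}^{-1}H_{UT}\mathbf x_T$ and covariance $H_{UU}^{-1}$. By (10), each pair $(\mathbf x_T,\mathbf x_U)$ has covariance $R$.

The joint inverse covariance matrix agrees with $H$ in all inner rows. The first equation of (10) says that $H_{UU}\mathbf 1=\frac{1+\rho}{1-g^2}\mathbf 1$. So the $(a,b)$ entry of the joint inverse covariance matrix is

$$-\frac\rho{1-\rho^2}+M\,H_{aU}H_{UU}^{-1}H_{Ub}=\frac\rho{1+\rho}\Big(\frac N{1-g^2}-\frac1{1-\rho}\Big)=0=H_{ab}.$$

Lemma 1 proves the claim. The ratio $Q$ of $W_N$ is rational, because $g^2$ is rational and multiplying rows and columns $a,b$ by $g$ makes $H$ rational.

Now take the given network. Let $\Delta\ge1$ bound its degrees, and take $N$ so large that $\rho^2>|r_e|$ for all $e$. Replace each edge $e$ by three pieces in series: a copy of $W_N$, a *middle edge* of weight $r_e/\rho^2$, and another copy of $W_N$. By gluing, this chain is exact and its ends have correlation $r_e$. By substitution, the new network is exact, has rational $Q$, and keeps the distribution of the old nodes.

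It remains to prove stability. Put $\phi=N^{-3/2}$ on inner nodes and $\phi=1$ elsewhere. Multiply the mass of each step $v\to v'$ by $\phi(v')/\phi(v)$. This changes the mass of any walk by a factor between $N^{-3/2}$ and $N^{3/2}$.

Consider the steps from a given node along edges other than middle edges. From an inner node, their total new mass is

$$2g^2N^{3/2}+2(N-1)t^2\le2N^{-1/2}.$$

From any other node, it is at most $\Delta MNg^2N^{-3/2}\le\Delta N^{-1/2}$. Both bounds are at most $\eta=2\Delta N^{-1/2}$.

Middle edges have mass less than one and are pairwise disjoint, so a nonbacktracking walk cannot take two consecutive steps along them. The nonbacktracking walks of length two from any node therefore have total new mass at most $2\eta+\eta^2$. For large $N$ this is less than one, and the network is stable. ∎

**Lemma 6.** *For every rational $x>0$, there are an integer $k\ge1$ and a stable exact network with $Q=x^k$.*

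*Proof.* Let $V$ be the rational vector space spanned by the logarithms of the primes. Let $\mathcal C\subseteq V$ be the cone of nonnegative rational combinations of the numbers $\log Q$, taken over stable exact networks with rational $Q$. Ratios multiply under disjoint union, so it suffices to show that $\mathcal C=V$.

By (4),

$$Q_3=2^{14}3^{-9},\qquad Q_4^5Q_5=2^{-204}3^{126},\qquad Q_3^{14}Q_4^5Q_5=2^{-8}.$$

So $-\log2\in\mathcal C$, and $\pm\log3\in\mathcal C+\mathbb Q\log2$. Each prime $p\ge5$ has a negative exponent in $Q_p$ and a positive exponent in $Q_{p-1}$, and all other primes in these two numbers are smaller than $p$. Induction on $p$ gives

$$\mathcal C+\mathbb Q\log2=V.\tag{11}$$

It remains to show that $\log2\in\mathcal C$. Suppose not. Then the functional $c\log2\mapsto c$ is nonpositive on $\mathcal C\cap\mathbb Q\log2$. By the extension argument of M. Riesz, it extends to a $\mathbb Q$-linear map $L:V\to\mathbb R$ that is nonpositive on $\mathcal C$.

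To see this, add one basis vector $y$ at a time. Choose $L(y)$ between $\sup\{L(v):v-y\in\mathcal C\}$ and $\inf\{-L(v'):v'+y\in\mathcal C\}$, where $v,v'$ range over the current domain. Both sets are nonempty by (11). The two bounds are in the right order because $v+v'\in\mathcal C$.

Put $\ell(j)=L(\log j)$, so that $\ell(2)=1$. For $j\ge3$, with $m=j(j-1)^2/2$, equation (4) gives

$$m\,\ell(j-1)+(m-j+1)\,\ell(j+1)\le(2m-j)\,\ell(j).\tag{12}$$

If $j$ is an odd prime, then $j\pm1$ have only smaller prime factors. So (12) and induction on primes show that $\ell\ge0$.

Write $d_j=\ell(j+1)-\ell(j)$. Then (12) gives

$$(m-j+1)d_j\le m\,d_{j-1}-\ell(j)\le m\,d_{j-1}.$$

If some $d_{j-1}$ were negative, all later differences would be at most $d_{j-1}$, contradicting $\ell\ge0$. Hence $\ell$ is nondecreasing.

We conclude by the easy case of Erdős's theorem on monotone additive functions [14]. If $2^b\le j^a<2^{b+1}$, then $b\le a\,\ell(j)\le b+1$. Letting $a\to\infty$ gives $\ell(j)=\log_2j$. But then $L(\log Q_*)=\log_2Q_*>0$ by (9), although $\log Q_*\in\mathcal C$. This is a contradiction. ∎

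**Completion of the proof.** Apply Lemmas 4 and 5 to the correlation matrix of the given distribution. This gives a stable exact network with a rational ratio $Q_0$. By Lemma 6, some stable exact network has ratio $Q_0^{-k}$ with $k\ge1$. Its disjoint union with $k$ copies of the first network is stable and exact, and has $Q=1$.

Join the components by edges that create no new loop. By Lemma 2, this preserves exactness, $Q$, and the distribution of each component. If the new weights are small, it also preserves stability, since the spectral radius is continuous.

Subdivide parallel edges to obtain a simple graph. By Lemma 3, LBP converges to the exact fixed point. Finally, rescale $x_1,\dots,x_n$ in one copy to have the required variances. ∎
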